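# A Short Convergence Proof for the Projection Algorithm of the Multiple-Sets Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection algorithm of Censor, Elfving, Kopf and Bortfeld treats the multiple-sets split feasibility problem in Euclidean spaces by minimizing a proximity function over a closed convex set. If the stepsize lies in $(0,2/L)$, where $L$ is any Lipschitz constant of the gradient on that set, the iterates converge to a minimizer whenever one exists. We give a short, self-contained proof of this known theorem, covering the consistent and the inconsistent cases together. The inequality that characterizes a projection is applied once, at a point part of the way from the current iterate to an arbitrary comparison point. This yields one estimate, valid for the whole range of stepsizes, from which every convergence assertion follows by choosing the comparison point. No Baillon–Haddad theorem, averaged operators, fixed points, quasi-Fejér sequences or infinite series are used.

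## 1 Introduction

In this introduction we recall the problem and its convergence theorem, review what the existing proofs require, and describe the step that lets us shorten them. The theorem is not new, and what we offer is its proof. Apart from calculus and the Bolzano–Weierstrass theorem we use only two textbook inequalities, both proved in the Appendix.

### 1.1 The problem and the convergence theorem

Let $\Omega, C_1,\dots,C_t\subseteq R^N$ and $Q_1,\dots,Q_r\subseteq R^M$ be nonempty closed convex sets, and let $A$ be a real $M\times N$ matrix. The *constrained multiple-sets split feasibility problem* of Censor, Elfving, Kopf and Bortfeld [8] asks for

$$x^*\in\Omega\cap\bigcap_{i=1}^t C_i\quad\text{with}\quad Ax^*\in\bigcap_{j=1}^r Q_j. \tag{1}$$

Since (1) may be inconsistent, one fixes weights $\alpha_i,\beta_j>0$ and minimizes over $\Omega$ the *proximity function*

$$p(x):=\frac12\sum_{i=1}^t\alpha_i\|x-P_{C_i}(x)\|^2+\frac12\sum_{j=1}^r\beta_j\|Ax-P_{Q_j}(Ax)\|^2, \tag{2}$$

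where $P$ denotes orthogonal projection. The solutions of (1) are exactly the zeros of $p$ in $\Omega$.

Theorems 2 and 3 of [8] establish the following. The gradient $\nabla p$ has the Lipschitz constant

$$L_0:=\sum_{i=1}^t\alpha_i+\rho(A^TA)\sum_{j=1}^r\beta_j, \tag{3}$$

where $\rho$ is the spectral radius. If the gradient projection method is run with a stepsize $0<s<2/L$, where $L$ is a Lipschitz constant of $\nabla p$, then all limit points of the iterates are stationary. Moreover, the iterates converge to a solution of (1) if there is one.

A proof at full strength must respect two further points. First, the argument in [8] also gives convergence when (1) is inconsistent but $p$ attains its minimum over $\Omega$. Second, $L$ may be any Lipschitz constant, and it can be much smaller than $L_0$ (see Remark 4). We cover both points. The variant with Bregman distances [8, Subsection 2.3] is not considered here.

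### 1.2 Earlier proofs and what they require

The proofs known to us are of three kinds.

*Proofs by operator theory.* In [8], following Byrne [5], the Baillon–Haddad theorem [2] shows that $\nabla p$ is inverse strongly monotone, and Dolidze's theorem then gives convergence. Behind the latter stand the facts that a composition of averaged operators is averaged and that the orbits of an averaged operator with a fixed point converge. Limit points are handled by a separate theorem. Combettes and Wajs [9] and Xu [14] also argue with averaged operators. The recent extension of the problem by Censor and Dey [7] obtains convergence by citing a general forward-backward theorem.

*Short proofs for a smaller range of stepsizes.* Byrne's original proof for the CQ-algorithm [4] works directly with projections and fixed points. A product-space reformulation carries it over to (2), but only for $s<2/L_0$. Byrne's elementary argument for the forward-backward method [6] is for $s\le 1/L$, as is the familiar argument based on the three-point inequality of Beck and Teboulle [3].

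*Proofs by quasi-Fejér monotonicity.* These reach all $s<2/L$ without operator theory, and they are the closest to ours. See Iusem [11] for the approach and Salzo [13] for a general theory that contains our Theorem 3. For $s>1/L$ the three-point inequality carries an error term of the wrong sign. One proves a sufficient decrease estimate, sums it to show that the errors are summable, identifies the limit points, and applies a convergence lemma for quasi-Fejér sequences.

### 1.3 The idea of the present proof

To compare an iterate $x^k$ with a point $y\in\Omega$, one normally tests the projection inequality at $y$. We test it instead at

$$x^k+\theta(y-x^k),\qquad \theta=\min\{1,\,2-sL\}.$$

With this choice the error term does not arise, so there is nothing to sum.

Comparison with a point on such a segment is a known device in the study of convergence rates; see Nesterov [12] and Beck and Teboulle [3]. Lyapunov functions that add a function gap to a squared distance are also well known; see, e.g., Abbas and Attouch [1]. We have not seen this choice of $\theta$ used to prove convergence of the iterates for all $s<2/L$.

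Section 2 contains the complete proof. Section 3 relates it to the three-point inequality.

## 2 A Direct Convergence Proof for the Projection Algorithm

### 2.1 The algorithm

The assumptions of Subsection 1.1 on the sets, the matrix and the weights hold throughout. Define

$$G(x):=\sum_{i=1}^t\alpha_i\bigl(x-P_{C_i}(x)\bigr)+\sum_{j=1}^r\beta_jA^T\bigl(Ax-P_{Q_j}(Ax)\bigr). \tag{4}$$

In this notation the algorithm of [8] reads as follows.

**Algorithm 1**

**Initialization:** *Choose any $x^0\in R^N$ and a stepsize $s>0$.*

**Iterative step:** *For $k\ge0$ set*

$$x^{k+1}=P_\Omega\bigl(x^k-sG(x^k)\bigr). \tag{5}$$

Note that $x^k\in\Omega$ for all $k\geq 1$.

### 2.2 Convergence analysis

We begin with the standard properties of $p$, which include [8, Theorem 2(i)]. We prove them so that nothing is left to citation.

**Theorem 2** *The function $p$ is differentiable, $\nabla p=G$, and $L_0$ is a Lipschitz constant of $G$ on $R^N$. Moreover,*

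$$\langle G(x),y-x\rangle\le p(y)-p(x)\quad\text{for all }x,y\in R^N. \tag{6}$$

**Proof.** Let $\Theta$ be a nonempty closed convex set and put $S:=I-P_\Theta$. Lemma 6 in the Appendix gives $\langle Su,P_\Theta(v)-P_\Theta(u)\rangle\le0$ for all $u,v$, that is,

$$\langle Su,v-u\rangle\le\langle Su,Sv-Su\rangle. \tag{7}$$

The right-hand side is at most $\frac12\|Sv\|^2-\frac12\|Su\|^2$. Taking $(\Theta,u,v)=(C_i,x,y)$ and $(Q_j,Ax,Ay)$ and adding with the weights $\alpha_i$ and $\beta_j$ gives (6).

Adding (7) to its copy with $u$ and $v$ interchanged gives $\|Su-Sv\|^2\le\langle Su-Sv,u-v\rangle$, so $\|Su-Sv\|\le\|u-v\|$. Since $\|A^T\|\,\|A\|=\rho(A^TA)$, it follows from (4) that $G$ is $L_0$-Lipschitz. Finally, (6) applied in both directions gives

$$0\le p(y)-p(x)-\langle G(x),y-x\rangle\le\langle G(y)-G(x),y-x\rangle\le L_0\|y-x\|^2,$$

so $\nabla p=G$. ■

The main result contains Theorems 2(ii) and 3 of [8].

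**Theorem 3** *Let $L$ be any Lipschitz constant of $\nabla p$ on $\Omega$, for example $L_0$. Let $\{x^k\}_{k=0}^\infty$ be generated by Algorithm 1 with $s>0$ and $sL<2$.*

*(i) If the sequence has a limit point $x^*$, then it converges to $x^*$, and $x^*$ minimizes $p$ over $\Omega$. In particular, $x^*$ is stationary: $\langle\nabla p(x^*),y-x^*\rangle\ge0$ for all $y\in\Omega$.*

*(ii) If $p$ attains its minimum over $\Omega$, then the sequence converges to a minimizer. In particular, if (1) has a solution, then the sequence converges to a solution of (1).*

**Proof.** Put $\theta:=\min\{1,2-sL\}\in(0,1]$ and $\mu:=\theta/(2s)$, so that $L/2\le 1/s-\mu$. For $k\ge1$ and $y\in\Omega$ define

$$E_k(y):=p(x^k)-p(y)+\mu\|x^k-y\|^2.$$

We claim that

$$E_{k+1}(y)\le E_k(y)-\theta\bigl(p(x^k)-p(y)\bigr). \tag{8}$$

Write $g:=G(x^k)$ and $d:=x^{k+1}-x^k$. Lemma 6, applied to the projection (5) and the point $x^k+\theta(y-x^k)\in\Omega$, gives

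$$\langle g+d/s,\ \theta(y-x^k)-d\rangle\ge0. \tag{9}$$

Using in turn the descent inequality (Lemma 7 in the Appendix), then (9), then (6), we obtain

$$\begin{aligned}
p(x^{k+1})-p(x^k)&\le\langle g+d/s,\,d\rangle-\mu\|d\|^2\\
&\le\theta\langle g,y-x^k\rangle+\mu\bigl(2\langle d,y-x^k\rangle-\|d\|^2\bigr)\\
&\le\theta\bigl(p(y)-p(x^k)\bigr)+\mu\bigl(\|x^k-y\|^2-\|x^{k+1}-y\|^2\bigr),
\end{aligned}$$

which is (8).

With $y=x^k$, (8) gives $p(x^{k+1})\le p(x^k)$. Also, by (8) and the definition of $E_k$, every $y\in\Omega$ with $p(y)\le p(x^k)$ for all $k\ge1$ satisfies

$$\mu\|x^k-y\|^2\le E_k(y)\le E_{k-1}(y)\le\dots\le E_1(y). \tag{10}$$

(i) A limit point $x^*$ lies in $\Omega$, and $p(x^*)\le p(x^k)$ for all $k\geq1$ because these values are nonincreasing. So (10) holds for $y=x^*$. The monotone sequence $E_k(x^*)$ tends to $0$ along a subsequence, hence tends to $0$, and therefore $x^k\to x^*$.

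Now let $k\to\infty$ in (8) with an arbitrary $y\in\Omega$. Both $E_k(y)$ and $E_{k+1}(y)$ have the same finite limit, so $p(x^*)\le p(y)$. Stationarity follows by differentiating $\tau\mapsto p(x^*+\tau(y-x^*))$ at $\tau=0$, where it attains its minimum over $[0,1]$.

(ii) For a minimizer $y$, (10) shows that the sequence is bounded. It therefore has a limit point, and (i) applies. If (1) has a solution, the minimum is $0$, and every minimizer solves (1). ■

**Remark 4** *Take $\Omega=R^N$, $t=N$, $C_i=\{x\mid x_i=0\}$, $\alpha_i=1$, $r=1$, $A=0$ and $Q_1=\{0\}$. Then $p(x)=\frac12\|x\|^2$, so $L=1$ is admissible while $L_0=N$. Thus the range $s<2/L$ can be much larger than $s<2/L_0$. It cannot be enlarged, since $s=2$ gives $x^{k+1}=-x^k$.*

**Remark 5** *Two further known facts follow at once under the assumptions of Theorem 3. If $p$ has no minimizer over $\Omega$, then by (i) there is no limit point, so $\|x^k\|\to\infty$. If $z$ is a minimizer, then adding (8) for $k=1,\dots,n$ gives $p(x^n)-p(z)\le E_1(z)/(\theta n)$.*

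## 3 The relation to the three-point inequality

This section is not needed for the proof. It shows where the saving over the quasi-Fejér argument comes from.

Testing the projection inequality at $y$ itself leads to the usual three-point inequality

$$2s\bigl(p(x^{k+1})-p(y)\bigr)+\|x^{k+1}-y\|^2\le\|x^k-y\|^2+(sL-1)\|x^{k+1}-x^k\|^2. \tag{11}$$

For $sL\le1$ the last term can be dropped. In that case $\theta=1$, and (8) is the classical estimate.

For $1<sL<2$ the last term is the error mentioned in Subsection 1.2. Take (11) at $y$ with weight $\theta=2-sL$, and add (11) at $x^k$ with weight $1-\theta$. The terms in $\|x^{k+1}-x^k\|^2$ cancel, and after division by $2s$ the result is (8). Thus (8) is a consequence of known inequalities. The test point in (9) produces this combination directly, by a computation no longer than the one that gives (11) alone.

The quasi-Fejér proof has four further steps after (11), and each is removed or shortened here:

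| Step after (11) | In the proof of Theorem 3 |
|---|---|
| Quantitative sufficient decrease | Only monotonicity of $p(x^k)$ is used |
| Summability of $\lVert x^{k+1}-x^k\rVert^2$ | Not needed |
| Convergence lemma for quasi-Fejér sequences | Not needed, since $E_k(x^*)$ is itself monotone |
| Optimality of limit points | Let $k\to\infty$ in (8) |

## 4 Conclusions

We have proved the convergence theorem of [8] for every stepsize $0<s<2/L$, in the consistent case and in the inconsistent case with an attained minimum, from the single estimate (8). Comparing with the current iterate gives descent, and comparing with a minimizer gives boundedness. Comparing with a limit point gives convergence, and comparing with an arbitrary point gives optimality. The proof of (8) uses only (6) and the Lipschitz continuity of the gradient on $\Omega$. It therefore applies unchanged to the gradient projection method for any differentiable convex function on $R^N$ whose gradient is $L$-Lipschitz on $\Omega$.

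## References

[1] B. Abbas and H. Attouch, Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator, arXiv:1403.6312, (2014).

[2] J.-B. Baillon and G. Haddad, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, *Israel Journal of Mathematics* **26**, pp. 137–150, (1977).

[3] A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM Journal on Imaging Sciences* **2**, pp. 183–202, (2009).

[4] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems* **18**, pp. 441–453, (2002).

[5] C. Byrne, A unified treatment of some iterative algorithms in signal processing and image reconstruction, *Inverse Problems* **20**, pp. 103–120, (2004).

[6] C. Byrne, An elementary proof of convergence for the forward-backward splitting algorithm, *Journal of Nonlinear and Convex Analysis* **15**, pp. 681–691, (2014).

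[7] Y. Censor and S. Dey, Multi-split multiple-sets implicit convex feasibility seeking as split inverse problems, arXiv:2610.39991, (2026).

[8] Y. Censor, T. Elfving, N. Kopf and T. Bortfeld, The multiple-sets split feasibility problem and its applications for inverse problems, *Inverse Problems* **21**, pp. 2071–2084, (2005).

[9] P.L. Combettes and V.R. Wajs, Signal recovery by proximal forward-backward splitting, *Multiscale Modeling and Simulation* **4**, pp. 1168–1200, (2005).

[10] J.-B. Hiriart-Urruty and C. Lemaréchal, *Fundamentals of Convex Analysis*, Springer-Verlag, Berlin, 2001.

[11] A.N. Iusem, On the convergence properties of the projected gradient method for convex optimization, *Computational and Applied Mathematics* **22**, pp. 37–52, (2003).

[12] Yu. Nesterov, Gradient methods for minimizing composite functions, *Mathematical Programming* **140**, pp. 125–161, (2013).

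[13] S. Salzo, The variable metric forward-backward splitting algorithm under mild differentiability assumptions, *SIAM Journal on Optimization* **27**, pp. 2153–2181, (2017); arXiv:1605.00952.

[14] H.-K. Xu, Averaged mappings and the gradient-projection algorithm, *Journal of Optimization Theory and Applications* **150**, pp. 360–378, (2011).

## Appendix

Here are the two textbook inequalities used above; see, e.g., [10] for the first and [13, Fact 2.6] for the second. For a nonempty closed convex set $\Theta\subseteq R^n$, the projection $P_\Theta(u)$ is the unique point of $\Theta$ nearest to $u$.

**Lemma 6 (Projection Inequality).** *For all $u\in R^n$ and $c\in\Theta$,*

$$\langle u-P_\Theta(u),\,c-P_\Theta(u)\rangle\le0.$$

**Proof.** By convexity of $\Theta$, the function $\tau\mapsto\|u-P_\Theta(u)-\tau(c-P_\Theta(u))\|^2$ attains its minimum over $[0,1]$ at $\tau=0$. Its derivative there is therefore nonnegative. ■

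**Lemma 7 (Descent Inequality).** *If $f:R^n\to R$ is differentiable and $\nabla f$ is $L$-Lipschitz on the segment from $x$ to $x+d$, then*

$$f(x+d)-f(x)\le\langle\nabla f(x),d\rangle+\frac L2\|d\|^2.$$

**Proof.** We have

$$f(x+d)-f(x)-\langle\nabla f(x),d\rangle=\int_0^1\langle\nabla f(x+\tau d)-\nabla f(x),d\rangle\,d\tau\le\int_0^1L\tau\|d\|^2\,d\tau=\frac L2\|d\|^2.\quad ■$$
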